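# Two-Sided Information-Theoretic Chaining Bounds under Sub-Weibull Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, Tian and Sun (2026) bounded the mean of a sub-Weibull process at a data-dependent index by a Dudley-type sum of shifted-log or Rényi informations. We strengthen their inequality and determine the true order of the bias. First, we prove a single-draw chaining bound that pays, at each scale, the smaller of an information density and a majorizing-measure cost. It needs no entropy condition and implies their bound up to a factor depending on the tail index $\theta$. Second, we find the worst-case generalization error under a Rényi information budget on every bounded separable metric space. The upper and lower bounds match for every sample size, every budget and every order in $[1/2,2]$, with constants depending only on $\theta$. In particular, for $\theta<1$, a KL budget controls the bias if and only if the metric entropy is $O(\varepsilon^{-\theta/(1-\theta)})$. Third, for Hilbertian metrics and $\theta<2$, we obtain matching bounds for each prescribed law of the selected index. An application quantifies reward over-optimization in RLHF.

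**Keywords:** sub-Weibull processes, Rényi divergence, generic chaining, selection bias, lower bounds, RLHF.

## 1 Introduction

A learning algorithm reads a sample $S$ and returns a point $W$ of a metric space $(T,d)$. If $X_t=X_t(S)$ is the centered error of hypothesis $t$, the expected generalization error is the selection bias $\mathbb E X_W$. For sub-Gaussian errors, this bias is controlled by the information that $W$ carries about $S$ (Russo and Zou, 2020; Xu and Raginsky, 2017). Chaining allows the information to be measured one resolution at a time (Asadi et al., 2018).

Zhang et al. (2026) brought this approach to heavy tails. A centered process is *$(\theta,C)$-sub-Weibull* if $\|X_t-X_u\|_{\psi_\theta}\le C\,d(t,u)$, where $\psi_\theta(x)=e^{x^\theta}-1$. Let $e(T)$ be the covering radius of $T$. Take nested finite partitions whose cells have radius at most $\varepsilon_k=2^{-k}e(T)$, and let $[W]_k$ be the level-$k$ cell containing $W$. Assuming uniformly continuous paths and a finite Dudley integral, their multiscale theorem (Section 4.3 there) states that
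$$
\mathbb E X_W\le 2C\sum_{k\ge1}\varepsilon_k\Bigl(2^{1/\theta}I_{f_\theta}([W]_k;S)+2\Bigr),\qquad f_\theta(x)=x\log^{1/\theta}(x+A), \tag{1}
$$
for a suitable shift $A\ge1$. In its *Rényi form*, $I_{f_\theta}$ is replaced by $(I_\alpha+C_{\alpha,\theta})^{1/\theta}$ with $\alpha>1$.

Inequality (1) is one-sided. Its authors ask how sharp the Rényi exponents and constants are, whether localization helps, and what orders $\alpha<1$ can offer. We address these questions as follows.

1. **A stronger bound for every selector.** Theorem 1 is a localized, almost sure inequality. It implies (1) up to a $\theta$-dependent factor and does not assume a finite Dudley integral.

2. **The order of the worst-case bias.** Theorem 2, our main result, gives matching upper and lower bounds under the constraint $I_\alpha(W;S)\le R$. It covers arbitrary bounded separable metric spaces and averages of any number of observations.

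3. **The threshold for KL information.** Corollary 2 identifies exactly the spaces on which a KL budget controls heavy-tailed bias. It also gives the rate of blow-up as $\alpha\downarrow1$, and shows that orders $\alpha<1$ gain at most a constant over uniform chaining.

4. **Localization to the output law.** Theorem 3 determines the worst-case bias for each law of $W$ when the metric is Hilbertian. Expander graphs show that some assumption on the metric is needed.

### Related Work

*Upper bounds.* Audibert and Bousquet (2007) combined generic chaining with PAC-Bayes bounds, and Hellström and Durisi (2020) derived single-draw bounds from the information density. Chu and Raginsky (2023) chained a decorrelation lemma along general couplings, recovering both chained information bounds and the Fernique–Talagrand bound. Dirksen (2015) treated suprema with mixed tails. Hu and Simchi-Levi (2026) proved a pointwise majorizing-measure bound for sub-Weibull and mixed-tail processes, with no information term. Theorem 1 joins the single-metric case of their bound to (1), scale by scale.

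*Two-sided bounds.* Without an information constraint, majorizing measures characterize Gaussian suprema (Talagrand, 1987) and worst-case boundedness under exponential Orlicz increment conditions (Talagrand, 1990). Gaussian results for a prescribed index law are due to Liu (2025) and Khribch and Chérief-Abdellatif (2026). Hu, Wang and Wu (2026) treat canonical processes with log-concave tails.

The closest result is that of Liu (2026). For a Gaussian process, a prescribed law and a KL budget, he shows that the optimal bias is comparable to a rate-distortion integral truncated at the budget. We study the worst case over a sub-Weibull class under Rényi budgets. Here truncation at the budget can give the wrong answer, because a selector may profit from spending all its information on a rare event.

### Overview

Section 2 collects moment and divergence estimates. Section 3 states the bound for individual selectors, and Section 4 the two-sided results. Section 5 treats RLHF. The proofs are in the appendix.

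| Object | Zhang et al. (2026) | This paper |
|---|---|---|
| Multiscale selection | In expectation, finite Dudley integral | Single draw, no entropy condition (Theorem 1) |
| Rényi budget | Upper bound | Matching bounds (Theorem 2) |
| $n$ samples, one scale, $\theta\le1$ | $R^{1/\theta}/\sqrt n$ | $\sqrt{R/n}+R^{1/\theta}/n$ (Example 1) |
| KL budget, $\theta<1$ | A counterexample | Necessary and sufficient condition (Corollary 2) |
| Prescribed output law | Upper bound | Matching bounds in Hilbert space (Theorem 3) |

*Table 1: Summary of the results.*

### Notation

The space $(T,d)$ is separable, with diameter $\Delta$, closed balls $B(t,\varepsilon)$ and covering numbers $N(T,\varepsilon)$. Processes are centered and jointly measurable in $(t,S)$. A *selector* is any $T$-valued random variable defined jointly with $S$. Suprema of $\mathbb EX_W$ range over pairs for which $X_W$ is integrable. We write $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Unless stated otherwise, $K$, $c$ and the constants in $\lesssim$ and $\asymp$ depend only on $\theta$. We use the standard equivalence $\|Y\|_{\psi_\theta}\asymp\sup_{p\ge1}p^{-1/\theta}\|Y\|_p$.

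## 2 Preliminaries on Sub-Weibull Averages and Rényi Information

### 2.1 Moment growth

A *growth function* is a nondecreasing $h:[1,\infty)\to(0,\infty)$ with $h(2p)\le\kappa h(p)$ for some $\kappa\ge2$. We set $h(\infty)=\infty$. With $q=\log_2\kappa$, for $x,y\ge1$,
$$
h(xy)\le\kappa y^qh(x),\qquad h(x+y)\le\kappa\bigl(h(x)+h(y)\bigr). \tag{2}
$$
Our upper bounds use only the condition
$$
\|X_t-X_u\|_p\le h(p)\,d(t,u),\qquad p\ge1,\quad t,u\in T. \tag{3}
$$

**Definition 1 (Sub-Weibull empirical process).** Let $S=(Z_1,\dots,Z_n)$ be i.i.d. Suppose that $\mathbb E\ell(t,Z_1)=0$ and $\|\ell(t,Z_1)-\ell(u,Z_1)\|_{\psi_\theta}\le d(t,u)$ for all $t,u$. We call $X_t=n^{-1}\sum_i\ell(t,Z_i)$ an *$n$-sample process*.

For $n=1$ these are exactly the $(\theta,1)$-sub-Weibull processes. Put
$$
h_n(p)=\begin{cases}\sqrt{p/n}+p^{1/\theta}/n,&\theta\le1,\\ \sqrt{p/n},&\theta>1,\ p\le n,\\ (p/n)^{1/\theta},&\theta>1,\ p>n.\end{cases}
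$$
Then $h_1(p)\asymp p^{1/\theta}$ and $h_n(1)\asymp n^{-1/2}$. Moreover,
$$
\kappa_0\le h_n(2p)/h_n(p)\le\kappa,\qquad \kappa_0=2^{\min(1/2,1/\theta)},\quad\kappa=2^{\max(1,1/\theta)}. \tag{4}
$$

**Lemma 1.** Every $n$-sample process satisfies (3) with $h=Kh_n$. Let $\bar Y$ be the mean of $n$ i.i.d. symmetric variables with $\mathbb P(|Y|>x)=e^{-x^\theta}$. Then $\|\bar Y\|_p\asymp h_n(p)$ for $p\ge1$, and $M\ge2$ independent copies satisfy $\mathbb E\max_{i\le M}\bar Y_i\gtrsim h_n(\log_2M)$.

### 2.2 Information densities

Fix a reference law $Q$ on $T$, equal to $P_W$ unless stated otherwise. Write $\mathbb E_\otimes$ for expectation under $Q\otimes P_S$. Let $L=dP_{W,S}/d(Q\otimes P_S)$, and let $\imath=\log L(W,S)$ be the information density. The Rényi information is
$$
I_\alpha(W;S)=\frac1{\alpha-1}\log\mathbb E_\otimes L^\alpha,
$$
with $I_1=\mathbb E\,\imath$ and $I_\infty=\log\|L\|_\infty$. If $L$ does not exist, we set $\imath=I_\alpha=\infty$ for every $\alpha$. For measurable $F\ge0$,
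$$
\mathbb E\bigl[e^{-\imath}F(W,S)\bigr]\le\mathbb E_\otimes F. \tag{5}
$$
Define
$$
\varphi_\alpha(\rho)=\int_0^\rho e^{(\alpha-1)x}\,dx .
$$
This function increases in both $\rho$ and $\alpha$, and $\varphi_1(\rho)=\rho$.

**Lemma 2.** Let $1/2\le\alpha\le2$. The function $g_\alpha(x)=x\varphi_\alpha(\log x)-x+1$ is convex and nonnegative, and $\mathbb E_\otimes g_\alpha(L)=\varphi_\alpha(I_\alpha)$ whenever $L$ exists. If $I_\alpha\le R$, then
$$
\mathbb E\bigl[\varphi_\alpha(\imath)\mathbf 1_{\imath>1}\bigr]\le6\varphi_\alpha(R),\qquad
\mathbb E_\otimes\bigl[(L-1)^2\mathbf 1_{L\le e}\bigr]+\mathbb P(\imath>1)\lesssim R\wedge1 .
$$

## 3 A Chaining Bound for Every Selector

Fix a point $t_0$, a probability measure $\nu$ on $T$, and nested countable Borel partitions $(\mathcal P_k)_{k\ge1}$. Assign a point of $T$ to each cell, and let $W_k$ be the point assigned to $[W]_k$. Let $\imath_k$ be the information density of $([W]_k,S)$. We define the cost of locating $W$ to accuracy $\varepsilon$ by
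$$
\mathsf c(\varepsilon)=\min\Bigl\{\imath^+,\ \ \log\frac1{\nu(B(W,\varepsilon))},\ \ \inf_{k:\,d(W,W_k)\le\varepsilon}\bigl(\imath_k^++\log k\bigr)\Bigr\},
$$
with $\inf\emptyset=\infty$.

**Theorem 1 (Single-draw multiscale bound).** Assume (3). Suppose that $X$ has almost surely continuous paths, or that $L$ exists. Put $D=d(W,t_0)$. There is a random variable $\zeta\ge0$ with $\|\zeta\|_p\le h(p)$ for all $p\ge1$ such that, almost surely,
$$
|X_W-X_{t_0}|\le K_\kappa\Bigl(\int_0^Dh\bigl(1+\mathsf c(\varepsilon)\bigr)\,d\varepsilon+D\zeta\Bigr).
$$
The constant $K_\kappa$ depends only on $\kappa$.

By Markov's inequality, $\zeta\le e\,h(\log(e/\delta))$ with probability at least $1-\delta$. Which entry of $\mathsf c(\varepsilon)$ is smallest may depend on both the scale and the data.

**Corollary 1.** Under the assumptions of Theorem 1, take partitions as in (1), so that $d(W,W_k)\le\varepsilon_k$. Then
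$$
\mathbb E|X_W-X_{t_0}|\le K_\kappa\sum_{k\ge1}\varepsilon_k\,\mathbb E\,h\Bigl(1+\imath_k^+\wedge\log\frac1{\nu(B(W,\varepsilon_k))}\Bigr). \tag{6}
$$
In particular, for an $n$-sample process with $\theta\le1$,
$$
\mathbb E|X_W-X_{t_0}|\lesssim\sum_{k\ge1}\varepsilon_k\Biggl(\sqrt{\frac{1+I_1([W]_k;S)}{n}}+\frac{I_{f_\theta}([W]_k;S)}{n}\Biggr). \tag{7}
$$

Since $\mathbb E(\imath_k^+)^{1/\theta}\le I_{f_\theta}([W]_k;S)$, taking $h(p)=KCp^{1/\theta}$ in (6) and discarding $\nu$ recovers (1) up to a factor depending on $\theta$. In (7), the $n^{-1/2}$ term involves only KL information. The heavy tail enters at order $1/n$.

## 4 The Worst-Case Bias under a Rényi Budget

### 4.1 Matching bounds on every metric space

Assume $0<\Delta<\infty$ in Sections 4.1 and 4.2. Define
$$
\mathfrak B_n(T,\alpha,R)=\sup\bigl\{\mathbb EX_W:\ X\text{ an $n$-sample process},\ I_\alpha(W;S)\le R\bigr\}.
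$$
The relevant geometric quantity is Talagrand's chaining functional with its fine levels removed. For $\rho\ge1$, let
$$
\gamma_n(\rho)=\inf_{(T_j)}\ \sup_{t\in T}\sum_{j\ge0:\ 2^j\le\rho}h_n(2^j)\,d(t,T_j).
$$
The infimum is over nonempty $T_j\subset T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. The function $\gamma_n$ is finite and nondecreasing, and
$$
\gamma_n(1)\ge h_n(1)\Delta/2,\qquad\gamma_n(2\rho)\le(1+\kappa)\gamma_n(\rho). \tag{8}
$$
The second inequality follows by repeating the last set.

**Theorem 2 (Two-sided information-theoretic chaining).** For all $\theta>0$, $n\ge1$, $R>0$ and $1/2\le\alpha\le2$,
$$
\mathfrak B_n(T,\alpha,R)\ \asymp\ \Delta\sqrt{\frac{R\wedge1}{n}}+\sup_{\rho\ge1}\Bigl(1\wedge\frac{\varphi_\alpha(R)}{\varphi_\alpha(\rho)}\Bigr)\gamma_n(\rho). \tag{9}
$$
For $2\le\alpha\le\infty$ and $R\ge1$, we have $\mathfrak B_n(T,\alpha,R)\asymp\gamma_n(R)$. All constants depend only on $\theta$.

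The upper bounds hold for any reference law $Q$. For the lower bounds it suffices to use losses that are linear in finitely many independent symmetric Weibull variables.

The supremum in (9) describes a near-optimal selector. With probability $1\wedge\varphi_\alpha(R)/\varphi_\alpha(\rho)$ it searches among at most $e^\rho$ candidates. Otherwise it ignores the data. Whenever (9) is finite, it tends to zero as $R\to0$, which the right side of (1) does not.

**Example 1 (Sample size).** Let $T$ consist of $N$ points at mutual distance one. Take $\theta\le1$, $\alpha=2$ and $1\le R\le\log N$. Then $\gamma_n(R)\asymp h_n(R)$, so the worst-case bias has order $\sqrt{R/n}+R^{1/\theta}/n$. The Rényi form of (1), applied with $C\asymp n^{-1/2}$, gives $R^{1/\theta}/\sqrt n$.

**Example 2 (Geometry).** Let $n=1$ and $T=\{1,\dots,N\}$, with $d(i,l)=\log^{-1/\theta}(1+i\wedge l)$ for $i\ne l$. Take $T_0=\{N\}$ and $T_j=\{N\}\cup\{i\in T:i<2^{2^j}\}$. These sets give $\sup_\rho\gamma_1(\rho)\lesssim1$, so (9) is bounded uniformly in $N$ and $R$.

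Now let $W$ be a function of $S$ with full support. Then
$$
I_2([W]_k;S)=\log|\mathcal P_k|\ge\log N(T,\varepsilon_k)\gtrsim\varepsilon_k^{-\theta}\wedge\log N .
$$
Hence the Rényi form of (1) with $\alpha=2$ is at least $c\log\log N$, whatever partitions are used.

### 4.2 When KL mutual information suffices

**Corollary 2.**

1. For fixed $\alpha>1$ and all $R\ge1$, $\mathfrak B_n(T,\alpha,R)\asymp\gamma_n(R)$, with constants depending on $(\alpha,\theta)$.

2. Let $\theta<1$. For every $n$ and $R>0$,
$$
\mathfrak B_n(T,1,R)<\infty\iff\log N(T,\varepsilon)=O\bigl(\varepsilon^{-\theta/(1-\theta)}\bigr)\quad\text{as }\varepsilon\to0 .
$$

3. For $1/2\le\alpha<1$,
$$
\bigl(1-e^{-(1-\alpha)R}\bigr)\sup_\rho\gamma_n(\rho)\lesssim\mathfrak B_n(T,\alpha,R)\lesssim\sup_\rho\gamma_n(\rho).
$$

4. Suppose $\log N(T,\varepsilon)\asymp\varepsilon^{-s}$ as $\varepsilon\to0$, where $s>\theta$. Put $\tau=1/\theta-1/s$. For $R\ge1$ and $1\le\alpha\le2$,
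$$
\mathfrak B_1(T,\alpha,R)\asymp\begin{cases}R^\tau,&\tau\le1,\\ R^\tau+R(\alpha-1)^{1-\tau},&\tau>1,\end{cases}
$$
with constants depending on $(T,\theta)$. The last expression is infinite at $\alpha=1$.

A finite Dudley integral forces $\log N(T,\varepsilon)=O(\varepsilon^{-\theta})$. By part 2, a KL budget therefore gives a finite bias on every space covered by (1), and on many larger ones. The KL counterexample of Zhang et al. (2026, Section 4.1) uses growing equilateral sets, whose union violates the condition in part 2.

### 4.3 Matching bounds for a prescribed output law

We return to $n=1$ and allow $T$ to be unbounded. Let $\mu$ be a law on $T$ for which $\bar d(t)=\int d(t,u)\,\mu(du)$ is finite. Set
$$
\mathfrak B(\mu,\alpha,R)=\sup\bigl\{\mathbb EX_W:\ X\text{ is $(\theta,1)$-sub-Weibull},\ W\sim\mu,\ I_\alpha(W;S)\le R\bigr\}.
$$
Define
$$
\Gamma(t,\rho)=\int_0^{2\bar d(t)}\Bigl(1+\rho\wedge\log\frac1{\mu(B(t,\varepsilon))}\Bigr)^{1/\theta}d\varepsilon,
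$$
$$
\Psi(\mu,\alpha,R)=\sup\bigl\{\mathbb E\,\Gamma(W,\rho):\ W\sim\mu,\ \rho\ge0,\ \mathbb E\varphi_\alpha(\rho)\le\varphi_\alpha(R)\bigr\}.
$$
The last supremum is over joint laws of $(W,\rho)$. It distributes the budget among the points of $T$ and involves no process.

**Theorem 3 (Localized two-sided bound).** Let $1\le\alpha\le2$ and $R\ge1$. For every $\theta>0$ and every $(T,d)$, we have $\mathfrak B(\mu,\alpha,R)\lesssim\Psi(\mu,\alpha,R)$. If $T$ is a subset of a Hilbert space and $0<\theta<2$, then
$$
\mathfrak B(\mu,\alpha,R)\asymp\Psi(\mu,\alpha,R).
$$

**Example 3 (The assumption on the metric cannot be dropped).** Let $T$ be a 3-regular expander on $N$ vertices with the graph metric, and let $\mu$ be uniform. Take $\alpha=2$ and $R=1$, and write $\bar X=\int X_t\,\mu(dt)$. Cauchy–Schwarz and the Poincaré inequality of the graph give
$$
\mathbb EX_W=\mathbb E_\otimes\bigl[(L-1)(X_W-\bar X)\bigr]\le\sqrt{(e-1)\,\mathbb E\operatorname{Var}_\mu(X)}=O(1).
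$$
On the other hand, $\Psi\ge2\int\bar d\,d\mu\gtrsim\log N$.

## 5 Application to RLHF with Estimated Rewards

Fix a prompt, and let $T$ be a bounded space of responses. Suppose the proxy reward $\hat r_S$ is fitted to $n$ observations, and that its error $X=\hat r_S-r$ relative to the gold reward $r$ is an $n$-sample process. For a policy $\pi_S$ trained on the proxy, the *over-optimization gap* is $\mathbb E\int(\hat r_S-r)\,d\pi_S$.

**Corollary 3.** Let $1/2\le\alpha\le2$. Suppose that, almost surely, $\pi_S\ll\pi_0$ and the Rényi divergence satisfies $\mathcal D_\alpha(\pi_S\|\pi_0)\le R$. The largest gap over all such errors, reference policies and trained policies is comparable to the right side of (9). For a best-of-$N$ policy with $N\ge3$, the gap is at most $K\gamma_n(\log N)$.

Kwa et al. (2024) showed that KL regularization can fail under heavy-tailed reward error. In the present model with $\theta<1$, a KL trust region keeps the worst-case gap finite exactly when the response space satisfies the entropy condition of Corollary 2.

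## 6 Conclusions and Discussions

The worst-case selection bias under sub-Weibull increments is determined by the truncated chaining functional $\gamma_n$ and the budget function $\varphi_\alpha$. This gives the correct dependence on the geometry, the sample size, the budget and the Rényi order.

The results have three limitations. Our constants depend on $\theta$ and are not optimized, so (1) may be numerically smaller in a particular problem. The lower bounds concern the worst process in the class, and a given process may have smaller bias. Finally, the lower bound in Theorem 3 is proved only for $n=1$, $R\ge1$, $\theta<2$ and Hilbertian metrics. Example 3 suggests that a prescribed-law formula on general spaces must also account for concentration of measure.

## References

Asadi, A. R., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.

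Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* 8.

Chu, Y. and Raginsky, M. (2023). A unified framework for information-theoretic generalization bounds. *NeurIPS*.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20.

Hellström, F. and Durisi, G. (2020). Generalization bounds via information density and conditional information density. arXiv:2005.08044.

Hu, H. and Simchi-Levi, D. (2026). Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576.

Hu, X., Wang, H. and Wu, X. (2026). Majorizing measures for canonical processes with log-concave tails. arXiv:2609.13959.

Khribch, E. M. and Chérief-Abdellatif, B.-E. (2026). Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.

Kwa, T., Thomas, D. and Garriga-Alonso, A. (2024). Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. *NeurIPS*.

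Latała, R. (1997). Estimation of moments of sums of independent real random variables. *Ann. Probab.* 25.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

Liu, J. (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inf. Theory* 66.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159.

Talagrand, M. (1990). Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.* 18.

van Handel, R. (2018). Chaining, interpolation and convexity II: the contraction principle. *Ann. Probab.* 46.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

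Zhang, H., Li, B., Tian, W. and Sun, Q. (2026). Tail-aware information-theoretic bounds for LLM alignment under heavy-tailed rewards. arXiv:2604.10727.

# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Latała (1997, Corollary 2) proved that, for i.i.d. symmetric $Y_i$ and $p\ge2$, with universal constants,
$$
\Bigl\|\sum_{i\le n}Y_i\Bigr\|_p\asymp\sup\Bigl\{\frac ps\Bigl(\frac np\Bigr)^{1/s}\|Y_1\|_s:\ \max(2,p/n)\le s\le p\Bigr\}.
$$
We claim that the supremum of $F(s)=p\,s^{1/\theta-1}(n/p)^{1/s}$ over this range is comparable to $nh_n(p)$.

If $p>n$, then $(n/p)^{1/s}\in[e^{-1/e},1]$, and the claim follows by maximizing $s^{1/\theta-1}$.

If $p\le n$, then $\log F$ is convex in $\log s$, so the maximum is at an endpoint. We have $F(2)\asymp\sqrt{pn}$ and $F(p)\ge p^{1/\theta}$. When $n/p\le e^p$, we have $F(p)\le ep^{1/\theta}$. Otherwise $F(p)\le\sqrt{pn}\,p^{1/\theta-1}e^{1-p/2}\lesssim\sqrt{pn}$. So the maximum is comparable to $\sqrt{pn}+p^{1/\theta}\asymp nh_n(p)$.

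The claim gives $\|\bar Y\|_p\asymp h_n(p)$ for $p\ge2$. After symmetrization it also gives (3). For $1\le p<2$, the upper bounds follow by monotonicity. The lower bound follows from Hölder's inequality and $\|\bar Y\|_4\lesssim\|\bar Y\|_2$.

By the Paley–Zygmund inequality and (4), $\mathbb P(|\bar Y|\ge\|\bar Y\|_p/2)\ge e^{-Kp}$ for $p\ge1$. Taking $p=\max(1,K^{-1}\log M)$ yields $\mathbb E\max_i|\bar Y_i|\gtrsim h_n(\log_2M)$. Finally, symmetry and Jensen's inequality give
$$
2\,\mathbb E\max_i\bar Y_i\ge\mathbb E\max_{i\ge2}|\bar Y_i-\bar Y_1|\ge\mathbb E\max_{i\ge2}|\bar Y_i|\ge\tfrac12\mathbb E\max_i|\bar Y_i|.\qquad\square
$$

### A.2 Proof of Lemma 2

We have $g_\alpha(1)=g_\alpha'(1)=0$ and $g_\alpha''(x)=\alpha x^{\alpha-2}$. Hence $g_\alpha$ is convex and nonnegative, and $g_\alpha(x)\gtrsim(x-1)^2$ on $[0,e]$. The identity follows from $\mathbb E_\otimes L=1$.

For $y\ge1$,
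$$
1-e^{-y}=\tfrac12(1+e^{-y/2})\,\varphi_{1/2}(y)\le\tfrac56\varphi_\alpha(y).
$$
Thus $g_\alpha(x)\ge x\varphi_\alpha(\log x)/6$ for $x\ge e$, which proves the first inequality. The second is trivial for $R>1$. For $R\le1$ it follows from these two lower bounds on $g_\alpha$, because $\varphi_\alpha(R)\le eR$ and $\varphi_\alpha(1)\ge1/2$. $\square$

## B Proofs for Section 3

In this appendix, constants depend only on $\kappa$.

### B.1 Proof of Theorem 1

**Step 1: A single increment.** Let $\sigma(t,u)$ be the number of integers $p\ge1$ with $|X_t-X_u|>e\,h(p)d(t,u)$. For fixed $t,u$, Markov's inequality gives $\mathbb P(\sigma(t,u)\ge p)\le e^{-p}$. Therefore
$$
\mathbb Ee^{\sigma(t,u)/2}\le3,\qquad|X_t-X_u|\le e\,h\bigl(1+\sigma(t,u)\bigr)\,d(t,u). \tag{10}
$$
The second inequality holds pointwise.

**Step 2: All links at once.** Let $U_1=t_0$, and let $U_2,U_3,\dots$ be i.i.d. with law $\nu$, independent of $(W,S)$. We use the following labelled points, called *anchors*:

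- $U_i$, with cost $2\log i$ and weight $i^{-2}$;
- $W_k$, with cost $\imath_k^++2\log k$ and weight $k^{-2}$;
- $W$, if $L$ exists, with cost $\imath^+$ and weight $1$.

Define
$$
\xi=\log\sum_{a,b}\exp\bigl(\sigma(a,b)/2-\operatorname{cost}(a)-\operatorname{cost}(b)\bigr),
$$
where the sum runs over ordered pairs of anchors. The pair $(U_1,U_1)$ shows that $\xi\ge0$.

Condition on $(U_i)$. Since the partitions are nested, each pair is either deterministic or a function of the finest of the variables $[W]_k,W$ that it involves. In the latter case, apply (5) to that variable and discard the positive part of any other information density. By (10), each term has mean at most three times the product of the two weights. Hence $\mathbb Ee^\xi\le3(1+\pi^2/3)^2<60$.

Each term of the sum is at most $e^\xi$. So, for all anchors $a,b$,
$$
|X_a-X_b|\le e\,d(a,b)\,h\bigl(1+2\operatorname{cost}(a)+2\operatorname{cost}(b)+2\xi\bigr). \tag{11}
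$$

**Step 3: Chaining through the cheapest anchors.** Let $\tilde{\mathsf c}(\varepsilon)$ be the least cost of an anchor in $B(W,\varepsilon)$. It is attained when finite, since only finitely many anchors have cost below a given level. We claim that
$$
|X_W-X_{t_0}|\lesssim\int_0^Dh\bigl(1+\tilde{\mathsf c}(\varepsilon)\bigr)\,d\varepsilon+D\,h(1+\xi). \tag{12}
$$
We may assume that $D>0$ and that $\tilde{\mathsf c}(\varepsilon)<\infty$ for all $\varepsilon>0$. Put $a_0=U_1$, and for $l\ge1$ let $a_l$ be a cheapest anchor in $B(W,2^{-l}D)$. By (11),
$$
|X_{a_l}-X_{a_{l-1}}|\le3e\,2^{-l}D\,h\bigl(1+4\tilde{\mathsf c}(2^{-l}D)+2\xi\bigr).
$$
Also $X_{a_l}\to X_W$. This is clear for continuous paths. If $L$ exists, it follows from (11) for the pair $(a_l,W)$, because $\operatorname{cost}(a_l)\le\imath^+<\infty$. Summing over $l$, and using (2) and the monotonicity of $\tilde{\mathsf c}$, gives (12).

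**Step 4: Averaging over the sampled points.** Fix $(W,S)$ and $\varepsilon$, and put $\beta=\nu(B(W,\varepsilon))$. If $\beta=0$, then $\tilde{\mathsf c}(\varepsilon)\le2\mathsf c(\varepsilon)$. Otherwise let $J$ be the first $i\ge1$ with $U_{i+1}\in B(W,\varepsilon)$, so that $\mathbb E_U[\beta J]=1$. Since $\log(1+J)\le\log(1/\beta)+\log(1+\beta J)$,
$$
\tilde{\mathsf c}(\varepsilon)\le2\mathsf c(\varepsilon)+2\log(1+\beta J).
$$
By (2), $h(1+\tilde{\mathsf c})\lesssim(1+\beta J)\,h(1+\mathsf c)$. In both cases, $\mathbb E_Uh(1+\tilde{\mathsf c}(\varepsilon))\lesssim h(1+\mathsf c(\varepsilon))$.

Again by (2), $h(1+\xi)\lesssim h(p)(1+\xi/p)^q\lesssim h(p)e^{\xi/p}$. Thus $\|h(1+\xi)\|_p\lesssim h(p)$. Apply $\mathbb E_U$ to (12), and take $\zeta$ to be a small constant multiple of $\mathbb E_Uh(1+\xi)$. $\square$

### B.2 Proof of Corollary 1

For $\varepsilon\ge\varepsilon_k$,
$$
\mathsf c(\varepsilon)\le\Bigl(\imath_k^+\wedge\log\frac1{\nu(B(W,\varepsilon_k))}\Bigr)+\log k .
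$$
Since $D\le4\varepsilon_1$, we can split the integral in Theorem 1 over $[\varepsilon_1,4\varepsilon_1]$ and the intervals $[\varepsilon_k,2\varepsilon_k]$, $k\ge2$. By (2), the terms $\log k$ contribute at most a multiple of $\sum_k\varepsilon_kh(1+\log k)\lesssim\varepsilon_1h(1)$. Also $\mathbb E[D\zeta]\le4\varepsilon_1h(1)$. Both are absorbed by the first summand of (6).

For (7), use Lemma 1, Jensen's inequality and $\mathbb E\,\imath_k^+\le I_1([W]_k;S)+1$. $\square$

## C Proofs for Section 4

In Sections C.1–C.4, write $h=h_n$, $\gamma=\gamma_n$ and $a_j=h(2^j)$. Let $G$ denote the supremum in (9).

### C.1 Proof of the upper bound in (9)

**Step 1: One prior for all budgets.** Fix $m\ge0$. We construct $\nu$ such that, for all $t\in T$ and $1\le\rho\le2^m$,
$$
\int_0^\Delta h\Bigl(1+\rho\wedge\log\frac1{\nu(B(t,\varepsilon))}\Bigr)d\varepsilon\lesssim\gamma(\rho). \tag{13}
$$
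For $i\ge0$, let $m_i$ be the largest integer in $[0,m]$ with $\gamma(2^{m_i})\le2^i\gamma(1)$. Choose sets $(T_{ij})_{j\le m_i}$ that attain $\gamma(2^{m_i})$ within a factor two. Let $\nu$ be a probability measure dominating $\sum_{i,j}2^{-i-j-2}\operatorname{Unif}(T_{ij})$.

Given $\rho$, take the least $i$ with $\gamma(\rho)\le2^i\gamma(1)$. Then $2^i\gamma(1)\le2\gamma(\rho)$ and $\rho<2^{m_i+1}$. Given $t$ and $\varepsilon$, let $j$ be the first index with $d(t,T_{ij})\le\varepsilon$, or $j=m_i+1$ if there is none. The minimum in (13) is at most $K(i+2^j)$. So the integrand is at most a constant times
$$
h(1+i)+\sum_{l\le m_i}a_l\mathbf 1\{\varepsilon<d(t,T_{il})\}.
$$
Since $h(1+i)\lesssim2^ih(1)$, integration and (8) give the bound $K2^i\gamma(1)$. This proves (13).

**Step 2: Splitting by the density.** Let $I_\alpha\le R$, and put $\tilde X_t=X_t-X_{t_0}$. For $\imath>1$ we have $\gamma(\imath)\le G\,(1+\varphi_\alpha(\imath)/\varphi_\alpha(R))$. Lemma 2 therefore gives $\mathbb E[\gamma(\imath)\mathbf 1_{\imath>1}]\le7G$. By Theorem 1, (13) and Cauchy–Schwarz,
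$$
\mathbb E\bigl[|\tilde X_W|\mathbf 1_{1<\imath\le2^m}\bigr]\lesssim G+\Delta h(2)\,\mathbb P(\imath>1)^{1/2}\lesssim G+\Delta\sqrt{(R\wedge1)/n}.
$$
The constant does not depend on $m$, so we may let $m\to\infty$.

Since $X$ is centered, $\mathbb EX_W=\mathbb E_\otimes[(L-1)\tilde X_W]$. Hence
$$
|\mathbb EX_W|\le\mathbb E_\otimes\bigl[|L-1|\,|\tilde X_W|\,\mathbf 1_{L\le e}\bigr]+\mathbb E\bigl[|\tilde X_W|\mathbf 1_{\imath>1}\bigr].
$$
By Cauchy–Schwarz and Lemma 2, the first term is at most $K\Delta\sqrt{(R\wedge1)/n}$. No step required $Q=P_W$. $\square$

### C.2 Construction of extremal losses

**Proposition 1.** For every $m\ge1$ there are an $n$-sample process, linear in finitely many symmetric Weibull variables, and a selector with $L\le2^{2^m}$ such that
$$
\gamma(2^m)\lesssim\mathbb EX_W+a_0\Delta .
$$

The nested separated balls in Step 1 follow Talagrand's tree constructions. Steps 2 and 3 adapt the interpolation and contraction method of van Handel (2018).

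*Proof.* Put $M_j=2^{2^{j-1}}$. Let $1\le j\le m+1$, $x\in T$ and $r\ge0$. A *level-$j$ design in $(x,r)$* consists of finitely many functions $f_v:T\to[0,\infty)$ and a selector $W$ that is a function of independent copies $(\bar Y_v)$ of $\bar Y$. We require:

- (a) $\sum_vf_v(t)\le(r-d(t,x))^+$ for all $t$;
- (b) $\sum_v(f_v(t)-f_v(u))^+\le d(t,u)$ for all $t,u$;
- (c) $W$ takes values in $B(x,r)$, each with probability at least $\prod_{l=j}^mM_l^{-1}$.

The *value* of the design is $\mathbb E\sum_v\bar Y_vf_v(W)$. Let $V_j(x,r)$ be the supremum of these values. It is nonnegative, by the empty family with $W=x$. It is nondecreasing in $r$ and nonincreasing in $j$.

Put $V^*=\sup_{x,r}V_1(x,r)$. Subtracting the constants $f_v(x)$ does not change a value, so (b) and (c) show that $V^*<\infty$.

Take $Z=(Y_v)$ and $\ell(t,Z)=c\sum_vY_vf_v(t)$. By (b), the increments of $\ell$ have $L^p$ norm at most $2c\|Y\|_pd(t,u)$. So Definition 1 holds for small $c$. For a level-one design, (c) gives $L\le\prod_lM_l\le2^{2^m}$. It thus suffices to prove $\gamma(2^m)\lesssim V^*+a_0\Delta$.

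**Step 1: Gluing designs.** Let $j\le m$ and $s>0$. Suppose $x_1,\dots,x_{M_j}\in B(x,r)$ have mutual distances at least $4s$. We show that
$$
V_j(x,r+2s)\ge c_0a_js+\min_iV_{j+1}(x_i,s), \tag{14}
$$
where $c_0>0$ depends only on $\theta$.

Take level-$(j+1)$ designs in the $(x_i,s)$, using independent variables. To the $i$th, add the function $b_i(t)=s\wedge(2s-d(t,x_i))^+$ with a fresh variable $\bar Y_i$. The new selector finds the index $I$ maximizing $\bar Y_i$ and then runs the selector of the $I$th design. Since $I$ is uniform and independent of the smaller designs, (c) holds.

The functions of block $i$ sum to at most $(2s-d(t,x_i))^+$. At most one block is nonzero at any point, so (a) holds.

For (b), only the block $i$ with $d(t,x_i)<2s$ can contribute. Write $d_t=d(t,x_i)$ and $d_u=d(u,x_i)$.

- If $d_t\ge s$, only $b_i$ contributes, and $b_i$ is 1-Lipschitz.
- If $d_t<s$ and $d_u\le s$, then $b_i(t)=b_i(u)$, and (b) for the smaller design applies.
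- If $d_t<s<d_u$, then (a) bounds the contribution by $(s-d_t)+(d_u-s)\le d(t,u)$.

At the selected point, $b_I=s$ and all other blocks vanish. The value is therefore $s\,\mathbb E\max_i\bar Y_i$ plus the average value of the smaller designs. Lemma 1 gives (14).

**Step 2: Small nets.** Let $\lambda=c_0/(32\kappa+3)$, and define
$$
H_j(t)=\sup_{r\ge0}\{V_j(t,r)-\lambda a_jr\},\qquad s_j(t)=\frac{H_j(t)-H_{j+1}(t)}{\lambda(\kappa_0-1)a_j}.
$$
We have $0\le H_{j+1}\le H_j\le V^*$, so telescoping gives
$$
\sum_{j=1}^ma_js_j(t)\lesssim V^*. \tag{15}
$$
Suppose $s>s_j(t)$. By (4), every $r\ge s$ satisfies
$$
V_{j+1}(t,r)-\lambda a_{j+1}r\le H_j(t)-\lambda(\kappa_0-1)a_js<H_{j+1}(t).
$$
The middle expression does not depend on $r$. So the supremum defining $H_{j+1}(t)$ can be restricted to $r<s$, and $H_{j+1}(t)\le V_{j+1}(t,s)$.

For $y\in T$ and $s>0$, let
$$
A_j(y,s)=\{t:\ d(t,y)\le16\kappa s,\ s_j(t)<s\}.
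$$
Suppose this set contained $M_j$ points at mutual distances at least $4s$. Let $x$ be the one with the least value of $H_{j+1}$. Applying (14) with $r=32\kappa s$ gives
$$
H_j(x)\ge c_0a_js+H_{j+1}(x)-\lambda(32\kappa+2)a_js=H_{j+1}(x)+\lambda a_js .
$$
Since $\kappa_0\le2$, this forces $s_j(x)\ge s$, a contradiction. Hence $A_j(y,s)$ has a $4s$-net with fewer than $M_j$ points.

**Step 3: The chaining sets.** Put $T_0=T_1=\{t_0\}$. Form $T_{j+1}$ by adding to $T_j$ the nets of $A_j(y,s)$, for all $y\in T_j$ and all $s\in\{2^{-l}\Delta:0\le l<M_j\}$. By induction, $|T_{j+1}|\le|T_j|M_j^2\le2^{2^{j+1}}$.

Fix $t$, and let
$$
z=\max\bigl\{d(t,T_j)/(16\kappa),\ s_j(t),\ 2^{-M_j}\Delta\bigr\}.
$$
If $z<\Delta$, some listed $s$ lies in $(z,2z]$, and $t\in A_j(y,s)$ for a nearest $y\in T_j$. Thus $d(t,T_{j+1})\le8z$. This also holds trivially when $z\ge\Delta$. Consequently,
$$
a_{j+1}d(t,T_{j+1})\le\tfrac12a_jd(t,T_j)+8\kappa a_j\bigl(s_j(t)+2^{-M_j}\Delta\bigr).
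$$
Sum over $1\le j\le m$ and absorb the first term on the right. By (15) and $\sum_j\kappa^j2^{-M_j}\lesssim1$, we get $\sum_{j\le m}a_jd(t,T_j)\lesssim V^*+a_0\Delta$. $\square$

### C.3 Completion of the proof of Theorem 2

**Step 1: Two points.** Choose $t_0,t_1$ with $d(t_0,t_1)\ge\Delta/2$, and let $\ell(t,Y)=cY\,d(t,t_0)$. For $0<\delta\le1$, select $t_1$ with conditional probability $(1+\delta\operatorname{sign}\bar Y)/2$, and select $t_0$ otherwise. Then
$$
L\le2,\qquad I_2=\log(1+\delta^2),\qquad\mathbb EX_W\gtrsim\delta a_0\Delta .
$$
Rényi divergence is nondecreasing in its order, so $\delta=\sqrt{R\wedge1}$ gives the first term of (9).

**Step 2: Dilution.** Fix $\rho\ge1$ and let $m=\lfloor\log_2\rho\rfloor$. Either Step 1 with $\delta=1$ or Proposition 1 provides a process and a selector $W^*$ with density $L^*\le e^\rho$ and $\mathbb EX_{W^*}\gtrsim\gamma(\rho)$.

We now randomize as in the KL example of Zhang et al. (2026). Put $w=1\wedge\varphi_\alpha(R)/\varphi_\alpha(\rho)$. Let $W=W^*$ with probability $w$, and otherwise draw $W$ independently from $P_{W^*}$. Then $L=1-w+wL^*$. By Lemma 2,
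$$
\varphi_\alpha(I_\alpha(W;S))=\mathbb E_\otimes g_\alpha(L)\le w\,\mathbb E_\otimes g_\alpha(L^*)\le w\varphi_\alpha(\rho)\le\varphi_\alpha(R). \tag{16}
$$
Since $\mathbb EX_W=w\,\mathbb EX_{W^*}\gtrsim w\gamma(\rho)$, this proves (9).

**Step 3: Larger orders.** Let $1<\alpha\le2$ and $\rho\ge R\ge1$. We have $\varphi_\alpha(R)/\varphi_\alpha(\rho)\le e^{-(\alpha-1)(\rho-R)}$. By (8), $\gamma(\rho)\lesssim(1+\rho-R)^K\gamma(R)$. Therefore
$$
\gamma(R)\le G\le K_{\alpha,\theta}\,\gamma(R). \tag{17}
$$
For $\alpha\ge2$, this gives $\mathfrak B_n(T,\alpha,R)\le\mathfrak B_n(T,2,R)\lesssim\gamma(R)$. The selector $W^*$ with $\rho=R$ has $I_\infty\le R$ and gives the reverse inequality. $\square$

### C.4 Proof of Corollary 2

Part 1 follows from Theorem 2, (8) and (17). Part 3 follows from (9), because $\varphi_\alpha\le1/(1-\alpha)$ when $\alpha<1$.

Let $e_j=\inf\sup_td(t,T_j)$, where the infimum is over sets of the size allowed at level $j$. By the definition of $\gamma$,
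$$
a_me_m\le\gamma(2^m)\le\sum_{j\le m}a_je_j. \tag{18}
$$

For part 2, (9) is finite at $\alpha=1$ exactly when $\gamma(2^m)=O(2^m)$. For fixed $n$, $a_j$ has order $2^{j/\theta}$. By (18), the condition is therefore equivalent to $e_j=O(2^{-j(1-\theta)/\theta})$. This is the stated entropy bound.

For part 4, we have $e_j\asymp2^{-j/s}$, so (18) gives $\gamma(\rho)\asymp\rho^\tau$. In particular $G\gtrsim R^\tau$, and only $\rho\ge R$ needs to be considered. If $\tau\le1$, convexity gives $\varphi_\alpha(R)/\varphi_\alpha(\rho)\le R/\rho$, and so $G\asymp R^\tau$.

Let $\tau>1$ and put $\beta=\alpha-1$. If $\beta=0$, then $G=\infty$. If $\beta R\ge1$, the ratio is at most $e^{1-\rho/R}$, so $G\asymp R^\tau\ge R\beta^{1-\tau}$. If $0<\beta R<1$, then $\varphi_\alpha(R)\asymp R$ and
$$
G\asymp R\beta^{1-\tau}\sup_{x\ge\beta R}\frac{x^\tau}{e^x-1}\asymp R\beta^{1-\tau}\ge R^\tau.\qquad\square
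$$

### C.5 Proof of the upper bound in Theorem 3

Choose $t_0$ with $\bar d(t_0)\le\int\bar d\,d\mu$. Then $D=d(W,t_0)$ satisfies $\mathbb ED\le\Psi$. Put
$$
\Lambda(\varepsilon)=\log\frac1{\mu(B(W,\varepsilon))},\qquad\Lambda_0=\Lambda(D/2),\qquad J=\int_0^D\bigl(1+\imath^+\wedge\Lambda(\varepsilon)\bigr)^{1/\theta}d\varepsilon .
$$
By Markov's inequality, $\Lambda(\varepsilon)\le\log2$ for $\varepsilon\ge2\bar d(W)$. Hence $J\le\Gamma(W,\imath^+)+KD$.

Lemma 2 and $R\ge1$ give $\mathbb E\varphi_\alpha(\imath^+)\le7\varphi_\alpha(R)$. By convexity, $\rho=\imath^+/7$ is admissible in $\Psi$. Since $\Gamma(t,7\rho)\le7^{1/\theta}\Gamma(t,\rho)$, we obtain $\mathbb EJ\lesssim\Psi$.

It remains to bound $\mathbb E|X_W-X_{t_0}|$ by a multiple of $\mathbb EJ+\mathbb ED$. We use
$$
D(1+\imath^+\wedge\Lambda_0)^{1/\theta}\le2J,\qquad(1+x)^{1/\theta}\lesssim(1+y)^{1/\theta}+e^{x-y}\quad(x,y\ge0).
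$$

On $\{\imath^+\le\Lambda_0\}$, inequality (10) gives
$$
|X_W-X_{t_0}|\lesssim J+D\,e^{\sigma(W,t_0)/2-\imath^+}.
$$
By (5) with $Q=\mu$, the last term has mean at most $3\,\mathbb ED$.

On $\{\imath^+>\Lambda_0\}$, use Theorem 1 with $\nu=\mu$ and $h(p)=Kp^{1/\theta}$. Choose $c$ so that $\mathbb Ee^{c\zeta^\theta}\le2$. Then
$$
|X_W-X_{t_0}|\lesssim J+D\zeta\lesssim J+De^{-\Lambda_0}e^{c\zeta^\theta}.
$$
By Markov's inequality,
$$
De^{-\Lambda_0}\le D\,\mu\{u:d(u,t_0)\ge D/2\}\le2\,\mathbb ED .
$$
So the last term has mean at most $4\,\mathbb ED$. $\square$

### C.6 Proof of the lower bound in Theorem 3

We take the data to be an observation of features of $W$ in Gaussian noise. Gaussian observation models also underlie the lower bounds of Zadik (2026) and Khribch and Chérief-Abdellatif (2026). Here the features are nonlinear and adapted to $\mu$, and thresholding them produces the heavy tails.

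We may assume $T\subset\ell_2$. Write $\mathfrak B=\mathfrak B(\mu,\alpha,R)$, and fix a pair $(W,\rho)$ admissible in $\Psi$.

**Step 1: The channel.** Let $\eta\in\{0,1\}$ be an independent fair coin. Let $M\in\ell_2$ be a function of $(W,\rho,\eta)$ that vanishes when $\eta=0$ and satisfies $\|M\|^2\le\rho/4$. Put $S=M+g$, where $g$ is an independent standard Gaussian sequence with law $\mathsf N$. For $v\in\ell_2$, define $\langle S,v\rangle$ as the limit of the partial sums, or as $0$ if they diverge. This is jointly measurable. It equals $\langle M,v\rangle+\langle g,v\rangle$ almost surely whenever $v$ is independent of $g$.

We have $P_S\ge\mathsf N/2$, so $dP_{S|M}/dP_S\le2\,dP_{S|M}/d\mathsf N$. Also $\mathcal D_\alpha(P_{S|M}\|\mathsf N)=\alpha\|M\|^2/2\le\rho/4$. For $\alpha>1$, data processing and Jensen's inequality give
$$
e^{(\alpha-1)I_\alpha(W;S)}\le2^{\alpha-1}\,\mathbb Ee^{(\alpha-1)\rho/4}\le2^{\alpha-1}e^{(\alpha-1)R/4}.
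$$
Thus $I_\alpha(W;S)\le\log2+R/4\le R$. For $\alpha=1$, the same conclusion follows by averaging the log-density.

**Step 2: The coarsest scale.** Apply Step 1 with the admissible choice $\rho\equiv1$ and
$$
M=\frac\eta2\cdot\frac{W-\mathbb EW}{\|W-\mathbb EW\|},
$$
where $0/0=0$. The centered process $X_t=\langle S-\mathbb EM,\,t-\mathbb EW\rangle$ has increments of $L^p$ norm at most $K\sqrt p\,d(t,u)$. Moreover,
$$
\mathbb EX_W=\tfrac14\mathbb E\|W-\mathbb EW\|\ge\tfrac18\mathbb E\,\bar d(W).
$$
After rescaling $X$, we obtain
$$
\mathbb E\,\bar d(W)\lesssim\mathfrak B. \tag{19}
$$

**Step 3: Local radii.** For $j\ge0$, let $r_j(t)=\inf\{\varepsilon\ge0:\mu(B(t,\varepsilon))\ge e^{-2^j}\}$. Each $r_j$ is 1-Lipschitz, and
$$
r_j\le2\bar d,\qquad\mu\{u:d(t,u)<r_j(t)\}\le e^{-2^j}.
$$
Let $y=(\rho/8)\wedge\log(1/\mu(B(t,\varepsilon)))$. If $y\in(2^j,2^{j+1}]$, then $2^j\le\rho/8$ and $\varepsilon\le r_j(t)$. Integrating over $\varepsilon$ gives
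$$
\Gamma(t,\rho)\lesssim\Gamma(t,\rho/8)\lesssim\bar d(t)+\sum_{j\ge0:\,2^j\le\rho/8}2^{j/\theta}r_j(t). \tag{20}
$$

**Step 4: Features.** For $r=r_j$, we construct a Borel map $\Phi=\Phi_j:T\to\ell_2$ with $\|\Phi(t)\|=\mathbf 1_{r(t)>0}$ such that
$$
r(t)\,\|\Phi(t)-\Phi(u)\|\lesssim d(t,u),\qquad\langle\Phi(t),\Phi(u)\rangle\le e^{-4}\ \text{ if }d(t,u)\ge r(t). \tag{21}
$$
Gaussian kernels are positive definite on Hilbert space. So for each $l\in\mathbb Z$ there are unit vectors $k_l(t)\in\ell_2$ with $\langle k_l(t),k_l(u)\rangle=\exp(-4^{-l}d(t,u)^2)$.

Let $\omega(x)=\cos(\pi x/2)\mathbf 1_{|x|\le1}$. The map $x\mapsto(\omega(x-l))_{l\in\mathbb Z}$ is Lipschitz into the unit sphere of $\ell_2(\mathbb Z)$. Define
$$
\Phi(t)=\bigoplus_{l\in\mathbb Z}\omega\bigl(\log_2r(t)-l-2\bigr)\,k_l(t)
$$
when $r(t)>0$, and $\Phi(t)=0$ otherwise. The nonzero components satisfy $r(t)/8<2^l<r(t)/2$. The second claim in (21) now follows from Cauchy–Schwarz.

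The first claim is trivial if $d(t,u)\ge r(t)/2$. Otherwise $|\log r(t)-\log r(u)|\le2d(t,u)/r(t)$, which controls the change in the coefficients. For the components that are nonzero at $t$,
$$
\|k_l(t)-k_l(u)\|\le\sqrt2\,2^{-l}d(t,u)\lesssim d(t,u)/r(t).
$$
The triangle inequality completes the proof of (21).

**Step 5: The process.** Fix $m$, and apply Step 1 with
$$
M=\eta\bigoplus_{j=0}^m2^{j/2}\,\mathbf 1_{2^j\le\rho/8}\,\Phi_j(W),
$$
which satisfies $\|M\|^2\le\rho/4$. Let $S_j$ be the $j$th block of $S$, and put $\chi(x)=1\wedge(4x-1)^+$. Define
$$
G_j(t)=2^{-j/2}\langle S_j,\Phi_j(t)\rangle,\qquad X'_t=\sum_{j=0}^m2^{j/\theta}\,r_j(t)\,\chi(G_j(t)).
$$
Fix $t$. By (21), the contribution of $M$ to $G_j(t)$ is at most $e^{-4}$ unless $d(t,W)<r_j(t)$. Step 3 and the Gaussian tail bound give
$$
\mathbb P\bigl(G_j(t)>1/4\bigr)\le2e^{-2^j/50}. \tag{22}
$$

Fix also $u$, and let $E_j=\{\max(G_j(t),G_j(u))>1/4\}$. The $j$th summand of $X'_t-X'_u$ has absolute value at most
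$$
2^{j/\theta}\,\mathbf 1_{E_j}\bigl(d(t,u)+4r_j(t)\,|G_j(t)-G_j(u)|\bigr).
$$
By (21), the expression in parentheses has $L^{2p}$ norm at most $Kd(t,u)(1+\sqrt{p2^{-j}})$. Cauchy–Schwarz and (22) yield
$$
\|X'_t-X'_u\|_p\lesssim d(t,u)\sum_{j\ge0}2^{j/\theta}\bigl(1+\sqrt{p2^{-j}}\bigr)e^{-2^j/(100p)}\lesssim p^{1/\theta}d(t,u).
$$
The last step uses $\sum_j2^{ja}e^{-2^j/(100p)}\le K_ap^a$ for $a=1/\theta$ and $a=1/\theta-1/2$. Both exponents are positive because $\theta<2$. Hence, with $\bar x(t)=\mathbb EX'_t$, the process $X'_t-\bar x(t)$ is $(\theta,K)$-sub-Weibull.

**Step 6: The bias.** By (22), $\bar x(t)\lesssim\bar d(t)$. Condition on $(W,\rho,\eta)$. If $\eta=1$, $2^j\le\rho/8$ and $r_j(W)>0$, then $G_j(W)$ is normal with mean one. So $\chi(G_j(W))=1$ with conditional probability at least $1/2$. All summands of $X'$ are nonnegative, and therefore
$$
\frac14\,\mathbb E\sum_{j\le m:\,2^j\le\rho/8}2^{j/\theta}r_j(W)\le\mathbb EX'_W\le K\mathfrak B+\mathbb E\,\bar x(W)\lesssim\mathfrak B,
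$$
where the last step uses (19). Let $m\to\infty$. By (19) and (20), $\mathbb E\,\Gamma(W,\rho)\lesssim\mathfrak B$. Taking the supremum over admissible pairs finishes the proof. $\square$

## D Proof for Section 5

### D.1 Proof of Corollary 3

Draw $W$ from $\pi_S$ and take $Q=\pi_0$. The gap equals $\mathbb EX_W$. The trust-region constraint says that
$$
\int g_\alpha(L(t,S))\,\pi_0(dt)\le\varphi_\alpha(R)\quad\text{almost surely}.
$$
Averaging over $S$ gives $I_\alpha\le R$ relative to $Q$, so the upper bound of Theorem 2 applies.

For the converse, take $\pi_0=P_W$ and $\pi_S=P_{W|S}$ in Section C.3. The two-point computation holds conditionally on $S$. So does (16), since $L^*\le e^\rho$ pointwise. Both constructions therefore satisfy the trust-region constraint.

Finally, a best-of-$N$ output is one of $N$ draws from $\pi_0$. By the union bound, $\pi_S\le N\pi_0$. Apply Theorem 2 with $\alpha=\infty$ and $R=\log N$. $\square$
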